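\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hinf}{\mathcal H_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esslimsup}{ess\,limsup}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}
\allowdisplaybreaks

\begin{document}
\title{One-Sided Koopman Lifting for Lossless Robust Exponential H-Infinity Output Feedback of Nonlinear Systems on Bounded Regions}
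\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient lifting condition for regional $\Hinf$ output feedback of known nonlinear systems. The drift and output maps are Lipschitz and are differentiable at an equilibrium. The input matrices are constant and the performance feedthroughs are orthogonal, as in actuator-augmented mixed-sensitivity problems. The operating region and the inputs are bounded. A level $\gamma$ is attained in the robust exponential sense if the state stays in the region and an exponentially weighted strict gain inequality holds under small state and measurement perturbations. We prove that every level attained in this sense by some causal strategy, of any dimension or regularity, is attained by a finite-dimensional hybrid controller. A lifting with a one-signed residual first gives the gain inequality up to a small offset. A logarithmic blend with a linear $\Hinf$ controller then removes the offset without increasing $\gamma$. The resulting gain is measured from the physical disturbance alone, the ultimate bounds are proportional to that disturbance, and the undisturbed plant state converges exponentially. The same test is necessary and sufficient for a given linear controller. Two examples show that the earlier Koopman--Galerkin certificate can have a positive error floor, or fail altogether, for every dictionary, while the new condition holds. The cost of the test is exponential in the dictionary size.
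\end{abstract}

\begin{IEEEkeywords}
Exponential stability, finite-dimensional controllers, $\Hinf$ control, Koopman theory, nonlinear systems, output feedback.
\end{IEEEkeywords}

\section{Introduction}

A design based on a finite-dimensional model of a nonlinear plant raises two questions. One is whether the guarantee obtained for the model holds for the plant. The other is how much achievable performance was given up by passing to the model. For linear time-invariant (LTI) plants, the $\Hinf$ problem has a complete answer: finite-dimensional linear controllers do as well as arbitrary causal ones~\cite{KP86,DGKF89}. We ask whether finite-dimensional lifting can be equally lossless for a nonlinear plant on a bounded operating region.

K\"urk\c{c}\"u, Phan, Zecevic, and Khanbaghi~\cite{KPZK26} recently addressed the first question. They write an actuator-augmented plant as a Koopman--Galerkin LTI model with a bounded residual and design a linear controller driven by the tracking error. Their main closed-loop result~\cite[Thm.~IV.7]{KPZK26} gives forward completeness and uniform ultimate boundedness when one of three sufficient containment checks succeeds. The residual is treated as an external input. It therefore appears on the input side of the gain inequality, and the ultimate bound need not vanish with the physical disturbances.

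A larger dictionary does not in general repair this. Exact LTI liftings exist only for restricted dynamics~\cite{HW26}, and Section~\ref{sec:examples} gives a stable plant for which the bound of~\cite{KPZK26} has the same positive floor for all dictionaries. Bilinear liftings with proportional error bounds give exponential convergence by output feedback~\cite{SBSWA26}. That result is a sufficient condition for uniformly observable discrete-time systems.

Necessary and sufficient conditions for nonlinear $\Hinf$ output feedback are available through the information state~\cite{JB95,HJ99}. The resulting controller is infinite-dimensional, and its approximate implementation was studied in~\cite{Teolis94}. Finite-dimensional controllers are known under local sufficient conditions~\cite{IA92,LD94} and for plants with special structure~\cite{Charalambous99,EKTB01}. We know of no earlier result showing that they lose nothing on a prescribed region for a general class of nonlinear plants.

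This paper contributes the following, under Assumptions~\ref{ass:data} and~\ref{ass:eq} and with levels understood in the robust exponential sense of Definition~\ref{def:level}.
\begin{enumerate}
\item[(i)] We show that a level $\gamma$ is attained by some causal strategy if and only if the linearization admits that level and one finite lifted test with sufficiently small offset passes. A finite-dimensional controller then attains the same $\gamma$ (Theorem~\ref{thm:main}).
\item[(ii)] We remove the offset left by the finite lifting with no loss in $\gamma$ (Theorem~\ref{thm:blend}). The gain inequality then has no residual channel, and the undisturbed plant state converges exponentially. For small disturbances the feedback eventually coincides with a linear $\Hinf$ controller.
\item[(iii)] We assume neither observability of the plant nor stabilizability or detectability of a lifted model. The actuator condition $C_pB_p=0$ of~\cite{KPZK26} is not needed, and input constraints are allowed.
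\item[(iv)] For a given linear controller, the test is a necessary and sufficient certificate (Corollary~\ref{cor:linear}). Without Assumption~\ref{ass:eq}, the lifting still recovers the containment and the uniform bounds of~\cite{KPZK26} on compact initial sets, up to an arbitrarily small loss (Proposition~\ref{prop:recover}).
\end{enumerate}
The synthesized controller is hybrid and nonlinear, and it can be very large. Section~\ref{sec:examples} shows that statement~(i) is false for linear controllers.

\emph{Relation to earlier work.}
Our dictionary is the indicator dictionary of Ulam's Galerkin method~\cite{Ulam60}. The lifted test is the subset construction for games with partial observation~\cite{Reif84}, as used in symbolic output feedback~\cite{MOS20}. The principle that a robustness margin makes finite abstractions complete is due, for state feedback, to Liu~\cite{Liu18}, and comparison with an auxiliary motion goes back to Krasovskii and Subbotin~\cite{KS88}. Section~\ref{sec:lifting} adapts these ideas to our setting and serves as a tool. By itself it leaves a positive offset.

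The central new step is the removal of that offset. Local and global controllers were united for stabilization in~\cite{TK97} and, under output feedback and an input--output-to-state stability assumption, in~\cite{PT11}. From~\cite{TK97} we take the idea of letting a controller act on a model-generated shift of the plant state. Our blend preserves the $\Hinf$ level, needs no norm observer, and starts from a regional controller that need not be asymptotically stabilizing. The necessity of the linear problem is proved with required supplies~\cite{Willems72} and the projection lemma~\cite{GA94}.

Sections~\ref{sec:prelim} and~\ref{sec:lifting} set up the problem and the lifting. Section~\ref{sec:control} constructs the controller and proves the main theorem. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries}
\label{sec:prelim}

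We write $|\cdot|$ for the Euclidean norm. For an open set $O$ and $\eta>0$, let $O_\eta$ be the set of points at distance at least $\eta$ from the complement of $O$. Differential equations and inequalities hold almost everywhere. The letters $C$ and $c$ denote positive constants that may change from line to line.

The generalized plant is
\begin{equation}
\begin{aligned}
\dot\xi&=f(\xi)+B_1w+B_2u+d,\\
z&=h_1(\xi)+D_{11}w+D_{12}u,\\
e&=h_2(\xi)+D_{21}w+v.
\end{aligned}
\label{eq:plant}
\end{equation}
It has state $\xi\in\R^n$, disturbance $w(t)\in W$, control $u(t)\in U$, performance output $z$, and measurement $e$. The perturbation $\delta=\col(d,v)$ expresses robustness and is zero in the nominal plant. We set $\omega=\col(w,\delta)$.

\begin{assumption}
\label{ass:data}
The region $\Omega\subset\R^n$ is bounded and open. The initial set $X_0\subset\Omega$ and the set $W$ are nonempty and compact. The set $U$ is compact and convex and contains $0$. The maps $f,h_1,h_2$ are locally Lipschitz near $\overline\Omega$, and $D_{12}^\top D_{11}=0$.
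\end{assumption}

\begin{assumption}
\label{ass:eq}
We have $0\in X_0$, and $W$ and $U$ are neighborhoods of the origin. The maps $f,h_1,h_2$ vanish at $0$ and are differentiable there.
\end{assumption}

\begin{remark}
The plant in~\cite{KPZK26} is $\dot x=f_0(x,C_pp)$, $\dot p=A_pp+B_pu_a+\delta_p$, $e=r-h(x)$, with $z=\col(W_Pe,W_Uu_a,W_Th(x))$ and stable weights. It has the form~\eqref{eq:plant} with $\xi=\col(p,x,x_W)$, $w=\col(r,\delta_p)$, and $u=u_a$. The control and the reference feed through to different blocks of $z$, so $D_{12}^\top D_{11}=0$. The filter state $x_W$ stays in a large ball while the other signals are bounded. Thus non-control-affine dynamics $f_0$ are covered.
\end{remark}

All guarantees below keep the state inside the region. Stopping a trajectory at its first exit shows that they do not depend on the data outside the closure of the region. We may therefore take $f,h_1,h_2$ globally Lipschitz. Under Assumption~\ref{ass:eq}, write
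\[
f(\xi)=A\xi+R_0(\xi),\qquad h_i(\xi)=C_i\xi+R_i(\xi)\quad(i=1,2).
\]
The remainder $R=\col(R_0,R_1,R_2)$ is Lipschitz and is $o(|\xi|)$ at $0$. The \emph{linearized plant} is~\eqref{eq:plant} with $R=0$ and unconstrained inputs.

\begin{definition}
\label{def:strategy}
A \emph{strategy} $\mathcal K$ maps locally bounded measurable signals $e$ to measurable $U$-valued signals, in such a way that inputs equal a.e.\ on $[0,T]$ give outputs equal a.e.\ on $[0,T]$. An \emph{$\eta$-trajectory} of $\mathcal K$ is a solution of~\eqref{eq:plant} on some interval $[0,T]$, $T\ge0$, with $\xi(0)\in X_0$, measurable $w(t)\in W$ and $|\delta(t)|\le\eta$, and $u=\mathcal K(e)$.
\end{definition}

Fix $\gamma>0$. For $0<\mu\le1$, define the supply rate
\begin{equation}
s_\mu=\gamma^2|w|^2+\mu^{-1}|\delta|^2-|z|^2-\mu\bigl(|\xi|^2+|u|^2+|w|^2\bigr).
\label{eq:supply}
\end{equation}
The same expression for the linearized plant is denoted by $\bar s_\mu$.

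\begin{definition}
\label{def:level}
A strategy has property $\mathsf P(\mu,\eps)$, with \emph{offset} $\eps\ge0$, if every $\mu$-trajectory stays in $\Omega_\mu$ and admits an absolutely continuous function $V(t)\ge0$ with
\begin{equation}
\dot V\le-\mu V+s_\mu+\eps,\qquad V(0)\le\mu^{-1}|\xi(0)|^2+\eps.
\label{eq:P}
\end{equation}
The strategy \emph{attains the robust exponential level $\gamma$}, or briefly \emph{attains $\gamma$}, if it has $\mathsf P(\mu,0)$ for some $\mu\in(0,1]$.
\end{definition}

The property persists when $\mu$ decreases. The function $V$ may depend on the whole trajectory, so no regular storage function is postulated. The next lemma connects the definition with the usual combination of strict gain and exponential internal stability.

\begin{lemma}
\label{lem:window}
Suppose that, for some $\beta,\lambda>0$, every $\mu$-trajectory of a strategy stays in $\Omega_\mu$ and satisfies
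\begin{equation}
\int_{t_0}^{t}s_\mu\ge-\beta\Bigl(e^{-\lambda t_0}|\xi(0)|^2+\int_0^{t_0}e^{-\lambda(t_0-t')}|\omega|^2\,dt'\Bigr),\qquad 0\le t_0\le t.
\label{eq:window}
\end{equation}
Then the strategy attains $\gamma$.
\end{lemma}
\begin{proof}
Let $0<\nu\le\min\{\mu,\lambda\}/2$ and $I[g]=\int_0^te^{-\nu(t-t')}g(t')\,dt'$. By Fubini's theorem and~\eqref{eq:window},
\[
I[s_\mu]=e^{-\nu t}\int_0^ts_\mu+\nu\int_0^te^{-\nu(t-t_0)}\Bigl(\int_{t_0}^ts_\mu\Bigr)dt_0
\ge-2\beta e^{-\nu t}|\xi(0)|^2-\frac{2\beta\nu}{\lambda}I[|\omega|^2].
\]
Also $s_\nu\ge s_\mu+\frac\mu2|\omega|^2$. For small $\nu$, the function $V=\nu^{-1}e^{-\nu t}|\xi(0)|^2+I[s_\nu]$ is therefore nonnegative and verifies $\mathsf P(\nu,0)$.
\end{proof}

Condition~\eqref{eq:window} holds when the strict gain inequality has a bias quadratic in the closed-loop state at time $t_0$, and the squared norm of that state is bounded by a multiple of the bracket. The controller state may be infinite-dimensional.

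\section{Finite-dimensional lifting with a one-signed residual}
\label{sec:lifting}

This section constructs a finite containment test. We will later append the storage function to the state, so we work with the wider class
\begin{equation}
\dot\xi=F(\xi,w)+G(\xi,u)+d,\qquad e=H(\xi,w)+v,\qquad G(\xi,0)=0.
\label{eq:general}
\end{equation}
The sets $W$ and $U\ni0$ are compact, and $X_0$ is a compact subset of a bounded open set $\mathcal O\subset\R^n$. The maps $F,G,H$ are locally Lipschitz. After a cutoff outside $\overline{\mathcal O}$, one constant $L\ge1$ bounds their norms and Lipschitz constants.

To describe restricted reference classes, we allow a closed set $\mathcal A\supset X_0$ of prior information and count only those $\eta$-trajectories with $\dist(\xi(t),\mathcal A)\le\eta$ throughout. Except in Proposition~\ref{prop:recover}, $\mathcal A$ is the whole space. A strategy has \emph{margin $\eta$} if all its $\eta$-trajectories stay in $\mathcal O_\eta$.

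Fix a period $0<\tau\le1/2$. We first replace the signals on one period by finitely many symbols.

\begin{lemma}
\label{lem:symbols}
Let $E$ be a compact subset of a Euclidean space. There is a map $\mathsf Q$ from Borel signals $g:[0,\tau)\to E$ to a finite set of piecewise constant $E$-valued signals with the following properties. The signal $\mathsf Q(g)$ depends only on the times that $g$ spends in finitely many fixed sets. For each $g$ there is a Borel map $\sigma:[0,\tau)\to[0,\tau)$ such that
\begin{equation}
|\mathsf Q(g)(t)-g(\sigma(t))|\le\tau,\qquad
\Bigl|\int_0^\tau\varphi\circ\sigma-\int_0^\tau\varphi\Bigr|\le2\tau^2\sup|\varphi|
\label{eq:timechange}
\end{equation}
for all $t$ and all bounded vector-valued Borel functions $\varphi$.
\end{lemma}

Appendix~\ref{app:symbols} contains the proof. Applying the lemma to the measurement ball of radius $L+1$ gives a finite set $\mathcal Y$. Applying it to $U$ and adjoining the zero signal gives a finite set $\mathcal U$.

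Partition $\mathcal O$ by a grid into $N=O(\tau^{-2n})$ nonempty cells $\mathcal C_i$ of diameter at most $\tau^2$, and choose points $\xi_i\in\mathcal C_i$. The dictionary is $\mathbf Z_N=\col(\mathbf 1_{\mathcal C_1},\dots,\mathbf 1_{\mathcal C_N})$.

\begin{definition}
\label{def:lift}
Let $\Lambda=13L^2$. For $a\in\mathcal U$ and $y\in\mathcal Y$, define $A_N(a,y)\in\{0,1\}^{N\times N}$ as follows. Its $(j,i)$ entry is one if and only if $\dist(\xi_i,\mathcal A)\le\Lambda\tau$ and some measurable $w:[0,\tau)\to W$ satisfies
\begin{equation}
\begin{gathered}
|H(\xi_i,w(t))-y(t)|\le\Lambda\tau\quad\text{a.e.},\\
\Bigl|\xi_j-\xi_i-\int_0^\tau\bigl[F(\xi_i,w)+G(\xi_i,a)\bigr]\,dt\Bigr|\le\Lambda\tau^2.
\end{gathered}
\label{eq:entry}
\end{equation}
Let $\zeta_0\in\{0,1\}^N$ indicate the cells that meet $X_0$. With the minimum taken entrywise, put
\[
\Phi(\zeta,a,y)=\min\{1,A_N(a,y)\zeta\}.
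\]
Let $\mathfrak W_0$ consist of the binary vectors $\zeta$ with $\xi_i\in\mathcal O_{5L\tau}$ for all $i\in\supp\zeta$, and set
\[
\mathfrak W_{k+1}=\{\zeta\in\mathfrak W_k:\ \exists a\in\mathcal U\ \forall y\in\mathcal Y,\ \Phi(\zeta,a,y)\in\mathfrak W_k\}.
\]
These sets stabilize at a set $\mathfrak W$ within $2^N$ steps. The test \emph{passes} if $\zeta_0\in\mathfrak W$.
\end{definition}

A passing test defines the \emph{lifted controller}. At time $k\tau$ it selects, by a fixed table, a signal $a_k\in\mathcal U$ with $\Phi(\zeta_k,a_k,y)\in\mathfrak W$ for all $y$, and applies it for one period. It then computes the symbol $y_k$ of the measurement on that period, projected onto the ball of radius $L+1$, and sets $\zeta_{k+1}=\Phi(\zeta_k,a_k,y_k)$. Its memory consists of $N$ bits, a clock, and finitely many reset integrators. Its closed loop is well posed because the input on each period is fixed in advance.

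\begin{theorem}
\label{thm:lift}
For the system~\eqref{eq:general}, the following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If the test passes, the lifted controller has margin $\tau$. Along its $\tau$-trajectories,
\begin{equation}
\mathbf Z_N(\xi(k\tau+\tau))=A_N(a_k,y_k)\mathbf Z_N(\xi(k\tau))+\mathbf r_k,\qquad \mathbf r_k\le0\ \text{entrywise}.
\label{eq:onesided}
\end{equation}
\item If some strategy has margin $\eta$, the test passes for every $\tau\le\min\{1/2,\eta/C\}$, where $C$ depends only on $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose Borel representatives for which the measurement equation and the input bounds hold everywhere. Suppose that $\xi(k\tau)\in\mathcal C_i$ with $i\in\supp\zeta_k$, as is true for $k=0$. Since $|\dot\xi|\le3L$, we have $|\xi(t)-\xi_i|\le4L\tau$ during the period. Since $\zeta_k\in\mathfrak W_0$, it follows that $\xi(t)\in\mathcal O_\tau$. If the period is completed, its endpoint thus lies in some cell $\mathcal C_j$.

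Shift this period to $[0,\tau)$ and let $\sigma$ be the map of Lemma~\ref{lem:symbols} for $e$. We check~\eqref{eq:entry} with $w\circ\sigma$. The measurement error is at most $2\tau+4L^2\tau$. In the increment, the two cell diameters contribute $2\tau^2$, the perturbation $\tau^2$, freezing the state $8L^2\tau^2$, and the time change $2L\tau^2$. Their sum is at most $\Lambda\tau^2$. Finally, $\dist(\xi_i,\mathcal A)\le2\tau$. Hence the $(j,i)$ entry is one. This gives~\eqref{eq:onesided} and $j\in\supp\zeta_{k+1}$, and induction proves (i).

For (ii), let $\mathcal K$ have margin $\eta$. Given a word $y_0,\dots,y_{k-1}$ in $\mathcal Y$, apply $\mathcal K$ to its concatenation. Call the successive pieces of the output $u_0,\dots,u_{k-1}$. Set
\[
a_0=0,\qquad a_{j+1}=\mathsf Q(u_j),\qquad \zeta_{j+1}=\Phi(\zeta_j,a_j,y_j).
\]
By causality, $a_j$ and $\zeta_j$ depend only on $y_0,\dots,y_{j-1}$. It suffices to prove $\zeta_k\in\mathfrak W_0$ for every word. Indeed, each vector obtained in this way has an action all of whose successors are obtained in the same way. By induction, all these vectors then belong to every $\mathfrak W_j$.

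For $k=0$, the claim follows from $X_0\subset\mathcal O_\eta$. Let $k\ge1$ and $i_k\in\supp\zeta_k$. There is a path $i_0,\dots,i_k$ of nonzero entries with $i_0\in\supp\zeta_0$ and with witnesses $w_j$ in~\eqref{eq:entry}. Choose $x_0\in X_0\cap\mathcal C_{i_0}$ and define
\[
o_j=\int_0^\tau G(\xi_{i_j},a_j)\,dt\quad(0\le j\le k),\qquad x_j=\xi_{i_j}+o_j\quad(1\le j\le k).
\]
The implied constants below depend only on $L$. We have $o_0=0$ and $\xi_{i_{j+1}}-\xi_{i_j}=O(\tau)$. Thus~\eqref{eq:timechange} gives $o_{j+1}=\int_0^\tau G(\xi_{i_j},u_j)\,dt+O(\tau^2)$. Substituting into~\eqref{eq:entry}, the terms $o_j$ cancel and
\[
x_{j+1}-x_j=\int_0^\tau\bigl[F(\xi_{i_j},w_j)+G(\xi_{i_j},u_j)\bigr]\,dt+\tau g_j,\qquad g_j=O(\tau).
\]

Let $x(\cdot)$ start at $x_0$ and have derivative $F(\xi_{i_j},w_j)+G(\xi_{i_j},u_j)+g_j$ on period $j$. Then $x(j\tau)=x_j$, and $x(t)-\xi_{i_j}=O(\tau)$ on period $j$. Hence $x(\cdot)$ solves~\eqref{eq:general} with inputs $w_j,u_j$ and measurement exactly $y_j$, for perturbations $d,v=O(\tau)$. It also stays within $O(\tau)$ of $\mathcal A$. For $\tau\le\eta/C$, it is therefore an $\eta$-trajectory of $\mathcal K$, and $x_k\in\mathcal O_\eta$. Since $|o_k|\le L\tau$, taking $C\ge6L$ gives $\xi_{i_k}\in\mathcal O_{5L\tau}$.
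\end{proof}

\begin{remark}
By~\eqref{eq:onesided}, $A_N^\top$ maps a nonnegative observable in the dictionary span to a majorant of its one-period Koopman image. This replaces the orthogonal projection used in~\cite{KPZK26}. The entries need not be evaluated exactly. The proof applies to any binary matrices lying between those defined by $\Lambda$ and by $2\Lambda$.
\end{remark}

\section{Offset-free $\Hinf$ synthesis and bounds for the original plant}
\label{sec:control}

We return to~\eqref{eq:plant}. Assumptions~\ref{ass:data} and~\ref{ass:eq} are in force, except in Proposition~\ref{prop:recover}.

\subsection{Lifted test and controller construction}

For $\mu,\eps\in(0,1]$, append to the plant the scalar state
\begin{equation}
\dot b=-\mu b+s_\mu+\eps,\qquad b(0)=\mu^{-1}|\xi(0)|^2+\eps,
\label{eq:budget}
\end{equation}
and regard $(w,\delta)\in W\times\{|\delta|\le\mu\}$ as the disturbance. Because $D_{12}^\top D_{11}=0$, the supply contains no product of $u$ and $w$. The augmented system thus has the form~\eqref{eq:general}, with $L$ independent of $\eps$. Put
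\[
\begin{gathered}
\mathcal O=\{(\xi,b):\dist(\xi,\R^n\setminus\Omega)>\mu,\ 0<b<\bar b\},\\
\bar b=1+\mu^{-1}\Bigl(3+\max_{X_0}|\xi|^2+\gamma^2\max_W|w|^2\Bigr).
\end{gathered}
\]
Let $\mathsf T(\mu,\eps,\tau)$ be the test of Definition~\ref{def:lift} for this system. It is declared to fail if the initial set is not contained in $\mathcal O$.

\begin{proposition}
\label{prop:test}
If $\mathsf T(\mu,\eps,\tau)$ passes, its lifted controller has $\mathsf P(\mu,\eps)$. Conversely, if $\mu\le1/2$ and some strategy has $\mathsf P(2\mu,0)$, then $\mathsf T(\mu,\eps,\tau)$ passes for all $\eps\in(0,1]$ and $\tau\le\eps/C$, with $C$ independent of $\eps$.
\end{proposition}
\begin{proof}
The first statement is Theorem~\ref{thm:lift}(i) with $V=b$.

For the second, let $\eta=\mu\eps/4$ and consider an $\eta$-trajectory of the augmented system under the given strategy. Its plant component has total perturbation $\delta+\delta'$ with $|\delta|\le\mu$ and $|\delta'|\le\eta$. It is a $2\mu$-trajectory of~\eqref{eq:plant}, so it stays in $\Omega_{2\mu}$ and has a storage function $V\ge0$. Since $(2\mu)^{-1}|\delta+\delta'|^2\le\mu^{-1}|\delta|^2+\eta$, we get $\dot V\le-\mu V+s_\mu+\eta$. Equation~\eqref{eq:budget} is perturbed by at most $\eta$, so
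\[
\tfrac{d}{dt}(b-V)\ge-\mu(b-V)+\eps/2,\qquad (b-V)(0)\ge\eps.
\]
Thus $b\ge\eps/2$. The inequality $\dot b\le-\mu b+\gamma^2|w|^2+3$ gives $b\le\bar b-1$. The strategy therefore has margin $\eta$, and Theorem~\ref{thm:lift}(ii) applies.
\end{proof}

Offset $\eps$ is thus reached with $N=O(\eps^{-2n-2})$ observables. Two lemmas prepare its removal. The first limits the control rate without changing $\gamma$.

\begin{lemma}
\label{lem:filter}
For each $\mu\in(0,1]$ there are $\alpha,\nu\in(0,1]$, independent of $\eps$ and of the strategy, with the following property. Let a strategy with output $a$ have $\mathsf P(\mu,\eps)$, and apply instead the control given by $\alpha\dot u=a-u$, $u(0)=0$. Then $u\in U$ and $|\dot u|\le\nu^{-1}$ for every measurement signal. Every $\nu$-trajectory stays in $\Omega_\nu$ and admits an absolutely continuous $V$ with
\begin{equation}
\begin{gathered}
\dot V\le-\nu V+s_\nu-\nu|\dot u|^2+\eps,\qquad V(0)\le\nu^{-1}|\xi(0)|^2+\eps,\\
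V\ge\nu(|\xi|^2+|u|^2).
\end{gathered}
\label{eq:Pplus}
\end{equation}
\end{lemma}

Call a strictly proper LTI controller $K=(A_K,B_K,C_K)$ \emph{admissible} if it internally stabilizes the linearized plant with $\|T_{zw}\|_\infty<\gamma$. The second lemma shows that such a controller need not be assumed.

\begin{lemma}
\label{lem:linear}
Suppose that, for some $\mu$ and every $\eps\in(0,1]$, the test $\mathsf T(\mu,\eps,\tau)$ passes for some $\tau$. Then an admissible controller exists.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:filter} and~\ref{app:linear}.

Let $K$ be admissible and let $\chi$ be the state of its linearized closed loop. The strict bounded-real lemma~\cite{GA94} gives a positive definite quadratic form $V_l(\chi)$ with $\dot V_l\le\gamma^2|w|^2-|z|^2-c(|\chi|^2+|w|^2)$ when $\delta=0$. A nonzero $\delta$ adds at most $\frac c2|\chi|^2+C|\delta|^2$. After decreasing $\nu$, which preserves Lemma~\ref{lem:filter}, we have
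\begin{equation}
\dot V_l\le-\nu V_l+\bar s_\nu,\qquad \nu|\chi|^2\le V_l\le\nu^{-1}|\chi|^2
\label{eq:Vl}
\end{equation}
for all inputs $\omega$ of the linearized closed loop.

Let $\mathcal K_g$ be the lifted controller followed by the filter of Lemma~\ref{lem:filter}. For $\kappa,\rho\in(0,1]$, put $\rho_0=\rho e^{-1/\kappa}$ and
\[
\Theta(x)=\begin{cases}0,&0\le x\le\rho_0,\\ \kappa\log(x/\rho_0),&\rho_0\le x\le\rho,\\ 1,&x\ge\rho.\end{cases}
\]
The complete controller starts from $\Delta(0)=0$, $x_K(0)=0$ and is
\begin{equation}
\begin{aligned}
u_g&=\mathcal K_g\bigl(e+(1-\theta)C_2\Delta\bigr),\\
\dot x_K&=A_Kx_K+B_K(e-\theta C_2\Delta),& u_l&=C_Kx_K,\\
\dot\Delta&=A\Delta+B_2(u_g-u_l),& q&=\col(\Delta,x_K,u_g),\\
u&=\theta u_g+(1-\theta)u_l,& \theta&=\Theta(|q|).
\end{aligned}
\label{eq:controller}
\end{equation}
It uses only $e$ and has finitely many real and binary states. On each period, $u_g$ is determined in advance, and the equations for $(\xi,\Delta,x_K)$ are locally Lipschitz with linear growth. The closed loop with the extended plant is therefore well posed on $[0,\infty)$.

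\subsection{Removal of the offset}

The two component controllers act on virtual plant states that differ by $\Delta$. The logarithmic cutoff makes the cost of moving between these states a small fraction of the signal size.

\begin{theorem}
\label{thm:blend}
Let $\mu\in(0,1]$ and let $K$ be admissible. There are $\kappa,\rho,\eps_0,\mu'\in(0,1]$, depending only on the plant data, $\gamma$, $\mu$, and $K$, such that the following holds. If $\mathsf T(\mu,\eps,\tau)$ passes with $\eps\le\eps_0$, then~\eqref{eq:controller} is a strategy with property $\mathsf P(\mu',0)$. For $\xi(0)\in X_0$, $w(t)\in W$, and $|\delta|\le\mu'$, its states are bounded. If also $\esslimsup_{t\to\infty}|\omega(t)|^2\le\eps_0$, then $\theta=0$ after a finite time, so the feedback reduces to $K$.
\end{theorem}

\begin{proof}
Fix $\nu$ as in~\eqref{eq:Pplus} and~\eqref{eq:Vl}. The constants $C,c$ in this proof do not depend on $\kappa,\rho,\eps,\tau$. We will take $\kappa$ small in terms of them.

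Given $\kappa$, choose $\rho\le\nu/2$ such that $C_Kx_K\in U$ for $|x_K|\le\rho$ and
\begin{equation}
\begin{aligned}
|R(x)|&\le\kappa|x|&&\text{if }|x|\le2\rho,\\
|R(x)-R(x')|&\le\kappa(|x|+|x'|)&&\text{if }|x-x'|\le\rho.
\end{aligned}
\label{eq:remainder}
\end{equation}
To obtain~\eqref{eq:remainder}, choose $r_0$ with $|R(x)|\le\kappa|x|$ for $|x|\le r_0$, and require $2\rho\le r_0$ and $\operatorname{Lip}(R)\rho\le\kappa r_0$. Set $\eps_0=\kappa\rho_0^2$. Since $\theta<1$ implies $|q|<\rho$, convexity gives $u\in U$.

\emph{Step 1: Virtual trajectories.} Define
\[
\xi_g=\xi+(1-\theta)\Delta,\qquad \xi_l=\xi-\theta\Delta,\qquad \chi=\col(\xi_l,x_K).
\]
Then $\Delta=\xi_g-\xi_l$, $\xi=\theta\xi_g+(1-\theta)\xi_l$, and $|\xi-\xi_g|\le\rho$. Both virtual states start at $\xi(0)$. Differentiation shows that $\xi_g$ solves~\eqref{eq:plant} in feedback with $\mathcal K_g$, with disturbance $w$ and perturbation
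\[
\delta_g=\delta+\col\bigl(R_0(\xi)-R_0(\xi_g)-\dot\theta\Delta,\ R_2(\xi)-R_2(\xi_g)\bigr).
\]
Likewise, $\xi_l$ solves the linearized plant in feedback with $K$, with disturbance $w$ and perturbation
\[
\delta_l=\delta+\col\bigl(R_0(\xi)-\dot\theta\Delta,\ R_2(\xi)\bigr).
\]
Let $z_g$ and $z_l$ be the corresponding performance outputs. Put
\[
Y_g^2=|\xi_g|^2+|u_g|^2+|\dot u_g|^2,\qquad Y^2=Y_g^2+|\chi|^2+|\omega|^2.
\]
Each of $\xi,u,e,z,z_g,z_l,q,\dot q$ has norm at most $CY$. The form of $\Theta$ gives $|\dot\theta|\,|q|\le\kappa|\dot q|$. With~\eqref{eq:remainder}, this yields
\begin{equation}
|\delta_g-\delta|\le C\kappa Y,\qquad |\delta_l-\delta|\le C\kappa Y+|R(\xi_g)|.
\label{eq:virtual}
\end{equation}
Insert the second bound in~\eqref{eq:Vl} and use $|R(\xi_g)|\le CY_g$. For small $\kappa$, the term $C\kappa^2|\chi|^2$ is absorbed, and
\begin{equation}
\dot V_l\le-\tfrac\nu2V_l+C(Y_g^2+|\omega|^2).
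\label{eq:Vlrough}
\end{equation}

\emph{Step 2: Containment.} Let $|\delta|\le\nu/2$. Up to the first exit of $\xi_g$ from $\Omega$, we have $Y_g\le C$, because $u_g\in U$ and $|\dot u_g|\le\nu^{-1}$. Then~\eqref{eq:Vlrough} gives $Y\le C$, and~\eqref{eq:virtual} gives $|\delta_g|\le\nu$ for small $\kappa$. Thus $\xi_g$ is a $\nu$-trajectory of $\mathcal K_g$ and lies in $\Omega_\nu$, so no exit occurs. Consequently $\xi\in\Omega_{\nu/2}$ and $Y\le C$ for all time.

\emph{Step 3: A measure of signal size.} Let $V_g$ solve the two relations in the first line of~\eqref{eq:Pplus} with equality, along the trajectory $\xi_g$. By comparison, $V_g\ge\nu(|\xi_g|^2+|u_g|^2)$. By~\eqref{eq:virtual},
\[
\dot V_g\le-\nu V_g-\nu Y_g^2+C(|\omega|^2+\kappa^2Y^2)+\eps,\qquad |\dot V_g|\le C(V_g+Y^2+\eps).
\]
Also $|\dot V_l|\le CY^2$. Set $S=k_1V_g+k_2V_l$ with $k_2=2/\nu$. Choose $k_1\ge k_2$ so large that $k_1\nu Y_g^2/2$ dominates the term $k_2CY_g^2$ from~\eqref{eq:Vlrough}. For small $\kappa$,
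\begin{equation}
\begin{gathered}
S\ge\max\{|q|^2,|\xi_g|^2,V_g,V_l\},\qquad |\dot S|\le C(S+Y^2+\eps),\\
\dot S\le-c(S+Y^2)+C(|\omega|^2+\eps).
\end{gathered}
\label{eq:S}
\end{equation}
We will verify $\mathsf P(\mu',0)$ with the nonnegative, locally absolutely continuous function
\begin{equation}
V=\vartheta V_g+(1-\vartheta)V_l+\sqrt\kappa\,\max\{S-\rho_0^2,0\},\qquad \vartheta=\Theta(\sqrt S).
\label{eq:V}
\end{equation}
The weight $\vartheta$ is used only in the analysis. It can exceed $\theta$, since a large plant state need not be visible to the controller.

\emph{Step 4: Times with $S>\rho_0^2$.} Write $\mathcal E=S+Y^2$. At these times $\eps\le\kappa S$. From $|\dot\vartheta|\le\kappa|\dot S|/(2S)$ and~\eqref{eq:S},
\begin{equation}
|\dot\vartheta|\,|V_g-V_l|\le C\kappa\mathcal E.
\label{eq:err1}
\end{equation}
If $\vartheta<1$, then $|\xi_g|<\rho$ and hence $|R(\xi_g)|\le\kappa Y$. Thus~\eqref{eq:virtual} implies
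\begin{equation}
\vartheta|\delta_g|^2+(1-\vartheta)|\delta_l|^2\le|\delta|^2+C\kappa\mathcal E.
\label{eq:err2}
\end{equation}
The function $\Theta$ is nondecreasing and is $\kappa$-Lipschitz in $\log x$. For $q\ne0$, therefore,
\[
0\le(\vartheta-\theta)|q|\le\kappa|q|\log\bigl(\sqrt S/|q|\bigr)\le\kappa\sqrt S,
\]
and the outer bounds are trivial for $q=0$. It follows that each term on the right of
\[
\begin{aligned}
z-\vartheta z_g-(1-\vartheta)z_l={}&(\theta-\vartheta)\bigl(C_1\Delta+D_{12}(u_g-u_l)\bigr)\\
&+\bigl(R_1(\xi)-R_1(\xi_g)\bigr)+(1-\vartheta)R_1(\xi_g)
\end{aligned}
\]
has norm at most $C\kappa\sqrt{\mathcal E}$. Convexity of the squared norm gives
\begin{equation}
|z|^2\le\vartheta|z_g|^2+(1-\vartheta)|z_l|^2+C\kappa\mathcal E.
\label{eq:err3}
\end{equation}

The two virtual loops satisfy
\[
\begin{aligned}
\dot V_g&\le(\gamma^2-\nu)|w|^2+\nu^{-1}|\delta_g|^2-|z_g|^2+\eps,\\
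\dot V_l&\le(\gamma^2-\nu)|w|^2+\nu^{-1}|\delta_l|^2-|z_l|^2.
\end{aligned}
\]
Differentiate~\eqref{eq:V} and use these bounds, \eqref{eq:S}, and~\eqref{eq:err1}--\eqref{eq:err3}. The result is
\[
\dot V\le(\gamma^2-\nu+C\sqrt\kappa)|w|^2+(\nu^{-1}+C\sqrt\kappa)|\delta|^2-|z|^2-(c\sqrt\kappa-C\kappa)\mathcal E.
\]
Take $\kappa$ so small that $C\sqrt\kappa\le\min\{\nu,c\}/2$. Since $V+|\xi|^2+|u|^2\le C\mathcal E$, we obtain $\dot V\le-\mu'V+s_{\mu'}$ for all sufficiently small $\mu'$, depending on $\kappa$.

\emph{Step 5: Times with $S\le\rho_0^2$.} Here $\theta=\vartheta=0$, $V=V_l$, $\xi=\xi_l$, and $u=u_l$. An absolutely continuous function has zero derivative a.e.\ on its zero set. Hence $\dot\theta=0$ and $\dot V=\dot V_l$ at almost all these times. Moreover, $|\xi|\le|\xi_g|+|\Delta|\le2\rho$, so $|\delta_l-\delta|$ and $|z-z_l|$ are at most $\kappa|\xi|$. By~\eqref{eq:Vl}, for small $\kappa$,
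\[
\dot V\le-\nu V+s_\nu+C\kappa(|\xi|^2+|u|^2+|\omega|^2)\le-\nu V+s_{\nu/2}.
\]

\emph{Step 6: Initial value and conclusion.} We have $S(0)\le C(|\xi(0)|^2+\eps)$. If $S(0)\le\rho_0^2$, then $V(0)=V_l(0)\le\nu^{-1}|\xi(0)|^2$. Otherwise $\eps\le\kappa S(0)$, and for small $\kappa$ we get $V(0)\le2S(0)\le C|\xi(0)|^2$. Fix $\kappa$ to meet the finitely many smallness requirements of this proof, then $\rho$, and then a small $\mu'\le\nu/2$. Steps 2, 4, and 5 give $\mathsf P(\mu',0)$.

Finally, if $\esslimsup|\omega|^2\le\eps_0$, then~\eqref{eq:S} gives $\limsup S\le C\kappa\rho_0^2<\rho_0^2$. Thus $\theta=0$ after a finite time.
\end{proof}

\subsection{Exact condition and original-state bounds}

Write $\eps_0(\mu,K)$ for the threshold in Theorem~\ref{thm:blend}. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:eq} hold, and let $\gamma>0$. The following are equivalent.
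\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Some causal strategy attains the robust exponential level $\gamma$.
\item There is $\mu\in(0,1]$ such that, for each $\eps\in(0,1]$, the test $\mathsf T(\mu,\eps,\tau)$ passes for all sufficiently small $\tau$.
\item There are an admissible linear controller $K$ and one passing test $\mathsf T(\mu,\eps,\tau)$ with $\eps\le\eps_0(\mu,K)$.
\item A finite-dimensional controller of the form~\eqref{eq:controller} attains the robust exponential level $\gamma$.
\end{enumerate}
Under the controller in \textnormal{(d)}, the nominal closed loop is forward complete for every $\xi(0)\in X_0$ and every measurable $w(t)\in W$, with $\xi(t)\in\Omega$ and $u(t)\in U$. There are $C,\mu'>0$ such that, for all $t\ge0$,
\begin{align}
\int_0^t|z|^2&\le\gamma^2\int_0^t|w|^2+C|\xi(0)|^2,
\label{eq:gain}\\
|\xi(t)|^2&\le Ce^{-\mu't}|\xi(0)|^2+C\int_0^te^{-\mu'(t-t')}|w(t')|^2\,dt',
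\label{eq:iss}
\end{align}
and
\begin{equation}
\limsup_{t\to\infty}|\xi(t)|+\esslimsup_{t\to\infty}|e(t)|\le C\esslimsup_{t\to\infty}|w(t)|.
\label{eq:ultimate}
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:test} gives (a)$\Rightarrow$(b). Under (b), Lemma~\ref{lem:linear} supplies $K$, and the choice $\eps=\eps_0(\mu,K)$ gives (c). Theorem~\ref{thm:blend} gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is immediate.

Let the controller have $\mathsf P(\mu',0)$ and let $\delta=0$. Solutions exist for all time and remain in $\Omega_{\mu'}$, where the extended plant equals the original one. Integrating~\eqref{eq:P} gives~\eqref{eq:gain}. Next, $\frac d{dt}|\xi|^2\le C(|\xi|^2+|u|^2+|w|^2)$. If $c(C+1)\le\mu'$, the function $\widetilde V=V+c|\xi|^2$ therefore satisfies $\frac{d}{dt}\widetilde V\le-\mu'\widetilde V+\gamma^2|w|^2$. This proves~\eqref{eq:iss}. Together with $|e|\le C(|\xi|+|w|)$, it proves~\eqref{eq:ultimate}.
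\end{proof}

In particular, the infimum of the robust exponential levels is the same for finite-dimensional hybrid controllers as for all causal strategies. The theorem also applies when a linear controller, such as that of~\cite{KPZK26}, is to be kept.

\begin{corollary}
\label{cor:linear}
Close~\eqref{eq:plant} with a given LTI controller. Regard the interconnection as a plant satisfying Assumptions~\ref{ass:data} and~\ref{ass:eq} on a bounded region of the joint state space, with a dummy control and measurement, so that $B_2,D_{12},h_2,D_{21}$ are zero. The interconnection attains $\gamma$ with zero dummy control if and only if it satisfies condition \textnormal{(c)} of Theorem~\ref{thm:main}. In that case, \eqref{eq:gain} and~\eqref{eq:iss} hold for the given controller and the joint state.
\end{corollary}
\begin{proof}
The dummy control affects neither the state nor the outputs, and replacing it by zero can only increase $s_\mu$. Hence some strategy attains $\gamma$ exactly when the zero strategy does. Apply Theorem~\ref{thm:main}.
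\end{proof}

The result of~\cite{KPZK26} does not require an equilibrium. We finish by showing that the lifting also covers that setting. In the notation of~\cite[Sec.~IV]{KPZK26}, with the order subscript omitted, let
\begin{equation}
\dot b=-ab+\gamma_{\mathrm a}^2\bar m_w^2,\qquad b(0)=V_{\mathrm{cl}}(0).
\label{eq:oldb}
\end{equation}
The uniform transient bounds of that paper, whose limits are its ultimate bounds, read
\begin{equation}
|\col(p,x)|\le\kappa_\xi\sqrt b,\qquad |r-h(x)|\le\kappa_e\sqrt b+\|D_e\|\bar m_w.
\label{eq:old}
\end{equation}

\begin{proposition}
\label{prop:recover}
Suppose that the hypotheses of~\cite[Thm.~IV.7]{KPZK26} hold for a compact class of initial states, with the controller and filters starting at rest. If its convolution check is used, suppose that the auxiliary realization comes from a pointwise identity for the lifted vector field, as in~\cite[Sec.~V]{KPZK26}. Then, for each $\beta>0$ and all sufficiently small $\tau$, a lifted controller of Section~\ref{sec:lifting} keeps $(p,x)$ in the interior of the same region and satisfies~\eqref{eq:old} with $\beta$ added to each right side.
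\end{proposition}
\begin{proof}
Append~\eqref{eq:oldb} to $(p,x)$. Define $\mathcal O$ by the interior of the operating region, a large strict bound on $|b|$, and
\[
|\col(p,x)|<\kappa_\xi\sqrt{|b|}+\beta,\qquad \bar r+|h(x)|<\kappa_e\sqrt{|b|}+\|D_e\|\bar m_w+\beta,
\]
where $\bar r$ is the reference bound. For the convolution check, also append the zero-state response $\chi_r$ of the auxiliary system to $r$. It is bounded, so we may confine it to a large ball in $\mathcal O$. Let $\mathcal A$ be defined by the reference bounds $|h_i\chi_r|\le q_i$ of that check.

Apply the linear controller of~\cite{KPZK26} and consider an $\eta$-trajectory before its first exit. The dictionary has a bounded Jacobian on the compact region. Hence the lifted closed loop is the Hurwitz LTI system of~\cite{KPZK26}, with admissible channel values and one further input of size $O(\eta)$. Its state differs by $O(\eta)$, uniformly in time, from the response without that input. The same is true of the auxiliary realization, $b$, and $\chi_r$.

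The estimates in~\cite{KPZK26} use only the channel bounds and the numbers $q_i$. They therefore hold here up to an error that tends to zero with $\eta$. The tracking estimate holds for every instantaneous value $|r|\le\bar r$, so it bounds $\bar r+|h(x)|$. Each containment check places the state in a compact subset of the interior of the region. The controller thus has margin $\eta$ for small $\eta$. Its output is uniformly bounded along these trajectories, so saturation at a larger ball $U$ is never active. Theorem~\ref{thm:lift} completes the proof.
\end{proof}

\section{Analytical examples}
\label{sec:examples}

Both examples use the actuator
\[
\dot p_1=100(p_2-p_1),\qquad \dot p_2=100(u-p_2),
\]
with $\xi=\col(p_1,p_2,x_1,x_2)$, $e=r-x_1$, $z=\col(e,u)$, $U=[-2,2]$, and $w=r\in[-0.01,0.01]$. The physical input is $p_1$, so $C_pB_p=0$.

In each example we exhibit a static strategy that keeps the state in a compact subset of $\Omega$ under small perturbations. Its closed loop is a cascade of stable linear systems whose couplings are bounded linearly on $\Omega$. A weighted sum of squares then satisfies $\dot V\le-c|\xi|^2+C|\omega|^2$. Since $|z|\le C(|\xi|+|\omega|)$, a multiple of $V$ verifies $\mathsf P(\mu,0)$ for large $\gamma$ and small $\mu$. Thus Theorem~\ref{thm:main}(a) holds.

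\subsection{An error floor for every Galerkin dictionary}

Consider
\[
\dot x_1=-x_1+p_1,\qquad \dot x_2=-x_2+x_1^2,
\]
with $\Omega=(-2,2)^4$ and $X_0=\{p=0,\ |x_1|\le1,\ |x_2|\le1\}$. The strategy $u=0$ keeps every coordinate below $1+O(\mu)$ in magnitude. Theorem~\ref{thm:main} therefore certifies exponential convergence for $r=0$.

The states $\xi^\pm=(\pm1,\pm1,\pm1,1)$ are equilibria for $u=\pm1$. Take any state-retaining dictionary of~\cite{KPZK26} on $\overline\Omega$. The lifts of $\xi^\pm$ are equilibria of its outer LTI model, with residual channels in the unit balls. Their average is an equilibrium with $u=0$, output zero, and channels again in the unit balls. For $r=0$, this average, with zero controller and filter states, is a constant solution of the outer closed loop for every linear controller. Its physical readout is $(0,0,0,1)$.

The ultimate state bound in~\cite[Thm.~IV.7]{KPZK26} is derived from an inequality valid for all solutions of the outer closed loop. That bound is therefore at least $1$, even for $\bar r=0$, for every dictionary, measure, choice of weights, and linear controller.

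\subsection{A region that no linear controller can keep}

Now consider
\[
\dot x_1=-x_1,\qquad \dot x_2=-x_2+x_1^2+p_1,
\]
with $\Omega=(-2,2)^3\times(-\frac18,\frac18)$ and $X_0=\{p=0,\ |x_1|\le1,\ x_2=0\}$. For $r=0$, the initial values $x_1(0)=\pm1$ produce opposite measurements. A linear controller starting at rest produces opposite signals $p_1$. The mean of the two responses $x_2$ is then $e^{-t}-e^{-2t}$, which equals $1/4$ at $t=\log2$. At least one trajectory leaves $\overline\Omega$. Hence no such controller passes a containment check of~\cite{KPZK26} on this region and initial set.

Take instead $u=-\min\{|e|^2,2\}$. In the nominal loop, $|e|\le1.01$ and $|p_i|\le1.0201$. The variable $\psi=x_2+(p_1+p_2)/100$ satisfies
\[
\dot\psi=-\psi+(p_1+p_2)/100+x_1^2-|e|^2,\qquad \psi(0)=0.
\]
Since $\bigl|x_1^2-|e|^2\bigr|\le0.0201$, we get $|\psi|\le0.041$ and $|x_2|\le0.062<1/8$. Perturbations of size $\mu$ change these bounds by $O(\mu)$. Thus the conditions of Theorem~\ref{thm:main} hold for large $\gamma$, and its statement (d) cannot be restricted to linear controllers.

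\section{Conclusion}
\label{sec:conclusion}

Under Assumptions~\ref{ass:data} and~\ref{ass:eq}, finite-dimensional output feedback attains every robust exponential $\Hinf$ level that any causal strategy attains. A one-sided lifting provides containment and the gain inequality up to an offset. A logarithmic blend with a linear controller removes the offset at the same level. This gives an exact condition in place of sufficient checks, and bounds that vanish with the physical disturbance.

The result concerns what can be attained and certified, and it is not an efficient algorithm. The test may visit $2^N$ vectors, and the threshold $\eps_0$ in the proof is very small. The Riccati design of~\cite{KPZK26} is far cheaper when its checks succeed. The auxiliary states of~\eqref{eq:controller} are bounded but need not converge. We make no claim for unbounded regions, for strategies with no robustness margin, or for levels attained only without exponential weighting. Smaller dictionaries that keep the equivalence in Theorem~\ref{thm:main} would be the next step toward computation.

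\appendices
\section{Proof of Lemma~\ref{lem:symbols}}
\label{app:symbols}

Partition $E$ into nonempty Borel sets $E_1,\dots,E_m$ of diameter at most $\tau$, and choose $g_j\in E_j$. Let $T_j=g^{-1}(E_j)$ have measure $t_j$. Round $t_j$ down to a multiple $t_j^-$ of $\tau^2/m$. Then $\tau-\tau^2\le\sum_jt_j^-\le\tau$. The numbers $t_j'=\tau t_j^-/\sum_it_i^-$ sum to $\tau$ and satisfy
\[
\sum_j|t_j'-t_j|\le\sum_j(t_j'-t_j^-)+\sum_j(t_j-t_j^-)\le2\tau^2.
\]
Let $\mathsf Q(g)$ equal $g_j$ on consecutive intervals $I_j$ of length $t_j'$. Only finitely many signals arise.

If $t_j'>0$, then $t_j>0$. On $I_j$, let $\sigma$ be the rescaled quantile function of the uniform distribution on $T_j$, modified on a null set so that $\sigma(I_j)\subset T_j$. This gives the first bound in~\eqref{eq:timechange}. It also gives $\int_{I_j}\varphi\circ\sigma=(t_j'/t_j)\int_{T_j}\varphi$. The difference of the two integrals in~\eqref{eq:timechange} is therefore at most $\sum_j|t_j'-t_j|\sup|\varphi|$ in norm. \hfill$\square$

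\section{Proof of Lemma~\ref{lem:filter}}
\label{app:filter}

Here $C$ does not depend on $\alpha$, $\eps$, or the strategy. Convexity gives $u\in U$, and $|\dot u|\le\operatorname{diam}(U)/\alpha$. Put $\xi'=\xi+\alpha B_2u$. Then $\xi'(0)=\xi(0)$, and $\xi'$ solves~\eqref{eq:plant} with control $a$, the same $w$ and $e$, and perturbation
\[
\delta'=\delta+\col\bigl(f(\xi)-f(\xi'),\ h_2(\xi)-h_2(\xi')\bigr),\qquad |\delta'-\delta|\le C\alpha|u|.
\]
For $|\delta|\le\mu/2$ and small $\alpha$, it is a $\mu$-trajectory of the given strategy. Hence $\xi'\in\Omega_\mu$ and $\xi\in\Omega_{\mu/2}$. Let $V'$ be its storage function and $z'$ its performance output.

Set $M=|\xi'|^2+|a|^2+|u|^2+|\omega|^2$, so that $|\dot\xi'|\le C\sqrt M$. Let $g=h_1(\xi')+D_{12}u$. Then $z'=g+D_{11}w+\alpha D_{12}\dot u$ and $|z-g-D_{11}w|\le C\alpha|u|$. Using $D_{12}^\top D_{11}=0$ and $|\frac d{dt}h_1(\xi')|\le C\sqrt M$, we obtain
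\[
|z'|^2\ge|g+D_{11}w|^2+2\alpha g^\top D_{12}\dot u\ge|z|^2+\alpha\tfrac d{dt}|g|^2-C\alpha M.
\]
Also $\alpha\frac d{dt}|u|^2\le|a|^2-|u|^2$. Define
\[
V=V'+\alpha\bigl(|g|^2+\tfrac\mu2|u|^2+|\xi'|^2\bigr).
\]
Then $0\le V-V'\le C\alpha M$. Combining the last two inequalities with~\eqref{eq:P} for $V'$ gives
\[
\dot V\le-\mu V+\gamma^2|w|^2+2\mu^{-1}|\delta|^2-|z|^2-\bigl(\tfrac\mu2-C\alpha\bigr)M+\eps.
\]
Fix $\alpha$ with $C\alpha\le\mu/4$. We have $|\xi|^2+|u|^2+|w|^2+|\dot u|^2\le C\alpha^{-2}M$ and $|\xi|^2+|u|^2\le C\alpha^{-1}V$. Moreover, $V(0)\le C|\xi(0)|^2+\eps$. All claims follow for sufficiently small $\nu$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:linear}}
\label{app:linear}

Call a trajectory segment of the linearized plant \emph{silent} if $u=0$ and $e=0$ on it.

\emph{Step 1: An open-loop inequality.} Let $0\le T_0\le T$, and let $\omega=\col(w,d,v)$ be bounded and measurable on $[0,T]$. Suppose that the linearized response to $\omega$ from $\xi(0)=0$ with $u=0$ is silent on $[0,T_0]$. We claim that some $u\in L^2[0,T]$ vanishing on $[0,T_0]$ gives
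\begin{equation}
\int_0^T\bar s_\mu\ge0.
\label{eq:openloop}
\end{equation}

Let $\lambda\downarrow0$, and use a lifted controller with $\mathsf P(\mu,\lambda^4)$. Every $\mu$-trajectory from the origin satisfies
\begin{equation}
\int_0^Ts_\mu\ge-\lambda^4(1+T).
\label{eq:scaled}
\end{equation}
For the unforced trajectory $(\xi^\circ,u^\circ,e^\circ)$, this gives $\|u^\circ\|_{L^2}=O(\lambda^2)$. By Gronwall's inequality, $\xi^\circ$ and $e^\circ$ are uniformly $O(\lambda^2)$.

We build a second trajectory of the nonlinear plant from the origin. On $[0,T_0]$, apply $u^\circ$, $\lambda w$, and $\lambda d$, and take the measurement perturbation
\[
v_\lambda=e^\circ-h_2(\xi)-\lambda D_{21}w.
\]
The measurement is then $e^\circ$, so $u^\circ$ is indeed the controller output. On this interval $\xi/\lambda$ converges uniformly to the silent response, and hence $v_\lambda/\lambda\to v$ in $L^\infty$. After $T_0$, continue the closed loop with input $\lambda\omega$. For small $\lambda$ this is a $\mu$-trajectory, because $W$ is a neighborhood of $0$.

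By~\eqref{eq:scaled}, $\|u\|_{L^2}=O(\lambda)$. Thus $\sup|\xi|=O(\lambda)$ and $R(\xi)/\lambda\to0$ uniformly. Along a subsequence, $u/\lambda$ converges weakly in $L^2$ to a control vanishing on $[0,T_0]$. By variation of constants, $\xi/\lambda$ and $z/\lambda$ converge weakly to the corresponding linearized responses. The scaled exogenous inputs converge strongly. Dividing~\eqref{eq:scaled} by $\lambda^2$ and using weak lower semicontinuity of the norm proves~\eqref{eq:openloop}.

\emph{Step 2: The feedthrough.} Take $T_0=0$, $T\le1$, $\delta=0$, and a constant $w$. Then $\sup|\xi|\le C(T+\sqrt T\|u\|_{L^2})$, and orthogonality of the feedthroughs gives
\[
\bar s_\mu\le(\gamma^2-\mu)|w|^2-|D_{11}w|^2+C|\xi|-\mu|u|^2.
\]
By~\eqref{eq:openloop}, $0\le T\bigl((\gamma^2-\mu)|w|^2-|D_{11}w|^2\bigr)+O(T^2)$. Letting $T\downarrow0$ shows that $D_{11}^\top D_{11}\preceq(\gamma^2-\mu)I$. Put $s=\bar s_{\mu/2}\ge\bar s_\mu$. For a fixed state, $s$ is strictly convex in $\omega$, strictly concave in $u$, and has no cross term between them.

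\emph{Step 3: The required supply.} Consider the silent trajectories on $(-\infty,0]$ that have bounded inputs and vanish before some finite time. They form a vector space, parameterized by $(w,d)$ with $v=-C_2\xi-D_{21}w$. On this space, $\int s$ is a nonnegative quadratic form, by~\eqref{eq:openloop} with $T=T_0$. The endpoint map is linear, and it is onto because $d$ enters every coordinate.

The infimum of $\int s$ over trajectories ending at $x$ is the square of a quotient of a Hilbert seminorm. It therefore equals $x^\top Px$ for some $P\succeq0$. Appending a short silent segment with constant $(w,d)$ and differentiating gives
\begin{equation}
2x^\top P\dot x\le s\qquad\text{whenever }u=0,\ e=0.
\label{eq:silent}
\end{equation}
Here and below, $\dot x$ stands for $Ax+B_1w+B_2u+d$.

\emph{Step 4: The state-feedback inequality.} By Step 2, completing squares gives, for each symmetric $\Pi$,
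\begin{equation}
2x^\top\Pi\dot x-s=x^\top\mathcal H(\Pi)x+|M_u(u-K_ux)|^2-|M_\omega(\omega-K_\omega x)|^2.
\label{eq:squares}
\end{equation}
The matrices $M_u,M_\omega$ are fixed and invertible. The gains $K_u,K_\omega$ are affine in $\Pi$, and $\mathcal H$ is a quadratic polynomial in $\Pi$. Let $\dot\Pi=\mathcal H(\Pi)$ with $\Pi(0)=0$. Setting $\Pi=0$, $u=K_ux$, and $\omega=0$ in~\eqref{eq:squares} gives $\mathcal H(0)\succeq\frac\mu2I$. Differentiating the Riccati equation gives $\ddot\Pi=A_c^\top\dot\Pi+\dot\Pi A_c$, where $A_c$ is the state matrix under both feedbacks. Hence $\dot\Pi\succ0$ on the interval of existence.

Let $T$ belong to that interval. Along a trajectory from $x$, with gains evaluated at $\Pi(T-t)$, integration of~\eqref{eq:squares} yields
\[
-\int_0^Ts=x^\top\Pi(T)x+\int_0^T|M_u(u-K_u\xi)|^2-\int_0^T|M_\omega(\omega-K_\omega\xi)|^2.
\]
Let $(u^*,\omega^*)$ be the time functions for which both squares vanish. With $\omega^*$ held fixed, the left side is convex in $u$, and the right side shows that it is stationary at $u^*$. Therefore $-\int_0^Ts\ge x^\top\Pi(T)x$ for every $u\in L^2$.

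Apply~\eqref{eq:openloop} to a silent trajectory ending at $x$ followed by $\omega^*$, and take the infimum over the silent part. This gives $\Pi(T)\preceq P$. Thus $\Pi$ exists for all time and increases to a limit $\Pi_\infty$ with $0\prec\Pi_\infty\preceq P$ and $\mathcal H(\Pi_\infty)=0$. With $K_u$ evaluated at $\Pi_\infty$, \eqref{eq:squares} gives
\begin{equation}
2x^\top\Pi_\infty\dot x\le s\qquad\text{whenever }u=K_ux.
\label{eq:statefb}
\end{equation}

\emph{Step 5: The controller.} Let $s'=\bar s_{\mu/4}$. The form $s'-s$ is positive definite in $(x,u,\omega)$. Hence~\eqref{eq:silent} and~\eqref{eq:statefb} are strict for nonzero arguments when $s$ is replaced by $s'$. Adding a small multiple of $I$ to $P$ preserves strictness and makes $P_1=P-\Pi_\infty$ positive definite.

Consider the controller $P_1\dot x_K=\Gamma\col(x_K,e)$, $u=K_ux_K$, and the positive definite form
\[
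V=x^\top\Pi_\infty x+(x-x_K)^\top P_1(x-x_K).
\]
As quadratic forms in $(x,x_K,\omega)$,
\[
\dot V-s'=\Psi-2(x-x_K)^\top\Gamma\col(x_K,e),\qquad
\Psi=2\bigl(\Pi_\infty x+P_1(x-x_K)\bigr)^\top\dot x-s'.
\]
The form $\Psi$ is negative definite on $\{x=x_K\}$ by~\eqref{eq:statefb}, and on $\{x_K=0,\ e=0\}$ by~\eqref{eq:silent}.

The projection lemma~\cite[Lemma~3.1]{GA94} states that, for a symmetric $\Psi$ and matrices $J_1,J_2$, some $\Gamma$ satisfies $\Psi-J_1^\top\Gamma J_2-J_2^\top\Gamma^\top J_1\prec0$ if and only if $\Psi$ is negative definite on both $\ker J_1$ and $\ker J_2$. We can therefore choose $\Gamma$ so that $\dot V-s'$ is negative definite. Taking $\omega=0$ proves internal stability. Taking $\delta=0$ gives $\dot V\le(\gamma^2-\mu/4)|w|^2-|z|^2$, so $\|T_{zw}\|_\infty<\gamma$. The controller is strictly proper and hence admissible. \hfill$\square$

\end{document}
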